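\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{positioning,arrows.meta}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{An Iterated Logarithm Law for Optimal\\ Word-of-Mouth Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study word-of-mouth learning of a Gaussian random variable when every message, including the prior for the next round, is heard in Gaussian noise. Each round has one observation and $m$ agents. Interacting Kalman filters, however they are weighted, stall at a covariance of about $\sqrt{m\lambda_e\lambda_w}$, where $\lambda_e$ and $\lambda_w$ are the observation and link noise variances. We determine the optimal covariance over all strategies that obey the power bound of a conditional mean. After $k$ observations it is asymptotic to
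\[
\frac{\lambda_e}{k}+\frac23\,\lambda_w\log\Big(m\log\frac1{\lambda_w}\Big)
\]
for fixed $m$, as $k\to\infty$ and $\lambda_w\to0$ at arbitrary relative speeds. For growing $m$ the formula remains exact when either term dominates, and holds up to a constant factor otherwise. The strategies that attain it learn the least significant digits of the state first. The same idea shows that a chain of $k$ agents with a vocabulary of $S$ words can estimate a mean with squared error of order $1/k+1/S^2$, which is optimal.
\end{abstract}

\section{Introduction and Problem Formulation}

Social learning describes how agents estimate an unknown state when much of their information comes from the reports of others \cite{Ban92,BHW92,Cha04}. In word-of-mouth models these reports are heard in noise, and the noise can be very costly. Vives \cite{Viv93} showed that Bayesian agents who learn a Gaussian state in this way have a covariance of order $k^{-1/3}$ after $k$ observations. Krishnamurthy and Rojas \cite{KR24} showed that for a chain of $m$ Kalman filters the order is $k^{-1/(2^m-1)}$, and that the rate $1/k$ returns if all agents but the last discount the prior. Changing states and hierarchies are treated in \cite{DRK25,DR26}. In these works the agents follow prescribed linear rules, and the prior is stored without noise.

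This paper asks how well the agents can learn when the prior also travels by word of mouth and any rules are allowed. Re-weighing the prior is then no remedy: the precision of every linear strategy is at most of the order of the square root of the signal-to-noise ratio of a link. We show that nonlinear strategies reach the full signal-to-noise ratio, divided by an iterated logarithm. This last factor cannot be removed, and we find the exact constant.

The model is a linear-quadratic-Gaussian team problem with a nonclassical information pattern. In Witsenhausen's two-stage example \cite{Wit68}, quantization beats linear rules by an unbounded factor \cite{MS99}, and lattice strategies come within a constant factor of the optimum \cite{GPS13}. The closest earlier work concerns memoryless relays that make no observations. Lipsa and Martins \cite{LM11} showed that linear relays are suboptimal in long chains, and Polyanskiy and Wu \cite{PW16} bounded the rate at which information dissipates when the signal-to-noise ratio is fixed. With a finite vocabulary in place of noisy links, the problem becomes estimation with a time-varying finite memory \cite{RT70}; see \cite{BOS23} for a survey. We know of no earlier determination of the optimal trade-off between observations and link quality in either version.

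The proofs borrow several ideas. The lower bound uses Wilson's representation of Gaussian noise as a random quantizer \cite{Wil00} and the entropy bound of Gish and Pierce \cite{GP68}. The strategies use dithering \cite{Sch64}, recover digits in the order used in Kitaev's phase estimation \cite{Kit95}, and end with a confirmation phase in the spirit of Yamamoto and Itoh \cite{YI79}.

\subsection{Problem Formulation}

The state is $\theta\sim\mathcal N(0,\lambda_0)$. In round $j=1,\dots,k$, Agent~$1$ observes $s_j=\theta+e_j$, where $e_j\sim\mathcal N(0,\lambda_e)$. Agent~$i$ sends a real number $x_j^{(i)}$, which is heard as
\[
y_j^{(i)}=x_j^{(i)}+w_j^{(i)},\qquad w_j^{(i)}\sim\mathcal N(0,\lambda_w).
\]
The agents keep nothing from one round to the next. A \emph{strategy} consists of measurable rules
\[
x_j^{(1)}=f_j^{(1)}\big(y_{j-1}^{(m)},s_j,\Omega\big),\qquad
x_j^{(i)}=f_j^{(i)}\big(y_j^{(i-1)},\Omega\big)\quad(2\leq i\leq m),\qquad
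\hat\theta=f\big(y_k^{(m)},\Omega\big),
\]
where $y_0^{(m)}=0$ and $\Omega$ is a random seed known to all agents. The state, the seed and the noises are independent. Thus $y_j^{(m)}$ plays the role of the public prior; see Figure~\ref{fig:loop}.

\begin{figure}[h]\centering
\begin{tikzpicture}[node distance=2.3cm]
\node[draw,thick,minimum height=8mm] (a) {Agent 1};
\node[draw,thick,minimum height=8mm,right=of a] (b) {Agent 2};
\node[draw,thick,minimum height=8mm,right=of b] (c) {Agent 3};
\draw[Latex-] (a.west) -- ++(-0.7,0) node[left] {$s_j$};
\draw[-Latex] (a) -- (b) node[midway,above] {\small $x_j^{(1)}+w_j^{(1)}$};
\draw[-Latex] (b) -- (c) node[midway,above] {\small $x_j^{(2)}+w_j^{(2)}$};
\draw[-Latex] (c.north) -- ++(0,0.7) -| (a.north)
 node[pos=0.25,above] {\small $x_j^{(3)}+w_j^{(3)}$, heard in round $j+1$};
\end{tikzpicture}
\caption{Three agents with a noisy prior}\label{fig:loop}
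\end{figure}

Without a power constraint the agents could drown out the noise. We require $\E(x_j^{(i)})^2\leq\lambda_0$ for all $i$ and $j$, a bound that every conditional mean of $\theta$ satisfies. Any other bound amounts to rescaling $\lambda_w$. Let $P=\lambda_0/\lambda_w$ be the signal-to-noise ratio, and let $\Sigma$ be the infimum of $\E(\hat\theta-\theta)^2$ over all such strategies.

Our goal is to compute $\Sigma$. Unless stated otherwise, $\lambda_0,\lambda_e>0$ are fixed, and limits are taken along any sequence with
\[
k\to\infty,\qquad P\to\infty,\qquad 0\leq\log m\leq\sqrt P .
\]
Logarithms are natural. Define
\begin{equation}\label{eq:law}
\Lambda=\frac{\lambda_e}{k}+\frac23\,\lambda_w\log(m\log P).
\end{equation}
The main results are Theorem~\ref{thm:lower}, which shows that $\Sigma\geq(1-o(1))\Lambda$, and Theorem~\ref{thm:upper}, which shows that this bound is attained. In particular, $\Sigma/\Lambda\to1$ for every fixed $m$.

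\section{Analysis}

This section establishes the limits on learning. We begin with Kalman filters. We then solve the case of a single round, which explains the constant $2/3$. Finally we treat $k$ rounds, where the iterated logarithm appears.

From now on the state is measured in units of $\sqrt{\lambda_0}$ and the messages in units of $\sqrt{\lambda_w}$. Then $\theta$ and the link noises are standard Gaussian, messages have second moment at most $P$, and $\Lambda=\lambda_e/k+2\log(m\log P)/(3P)$. We write $\ell=\log\log P$ and $\|X\|=(\E X^2)^{1/2}$, and $H$ denotes Shannon entropy. The positive constants $c,C$ depend at most on $\lambda_e$ and may change from line to line.

\subsection*{Kalman filters}

Suppose that all rules are affine and do not use the seed. This includes Kalman filters with any weights on the prior. All variables are then jointly Gaussian. Let $v$ be the variance of $\theta$ given the latest message. An observation reduces $v$ at best to $\lambda_ev/(\lambda_e+v)$, and a link multiplies the squared correlation $1-v$ by at most $P/(1+P)$. Both updates are monotone in $v$, and both are attained by sending the conditional mean at full power. So the best affine strategy has covariance
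\[
v_j=\kappa+(1-\kappa)\frac{\lambda_ev_{j-1}}{\lambda_e+v_{j-1}},\qquad v_0=1,\qquad \kappa=1-(1+1/P)^{-m}.
\]
This sequence decreases to the positive root of $v^2+\kappa(\lambda_e-1)v=\kappa\lambda_e$. If $m=o(P)$, the root is
\begin{equation}\label{eq:kalman}
v_\infty=(1+o(1))\sqrt{m\lambda_e/P}.
\end{equation}

\subsection*{One round}

Suppose next that Agent~$1$ knows $\theta$ and that the others only relay it. This is the memoryless relay problem of \cite{LM11,PW16}. If every agent rounds what it hears to a lattice of spacing $\Delta$, a link errs with probability roughly $e^{-\Delta^2/8}$. A lattice point therefore survives $m$ links when $\Delta^2\approx8\log m$, and the quantization error is then $\Delta^2/(12P)\approx2\log m/(3P)$. No strategy does better.

\begin{thm}\label{thm:one}
Let $k=1$ and $\lambda_e=0$. If $m\to\infty$ and $\log m=o(P)$, then
$\Sigma=(1+o(1))\,\dfrac{2\log m}{3P}$.
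\end{thm}

\begin{proof}
Fix $\gamma\in(0,1)$. For the upper bound take $\Delta^2=8(1+\gamma)\log m$ and $\delta=(1+\gamma)\Delta/\sqrt P$. Relay the integer nearest to $\theta/\delta$ as in Lemma~\ref{lem:relay} of Appendix~2. It arrives with an error $J$ such that $\E J^2\to0$. Since $\delta\to0$, the mean squared error is $(1+o(1))\delta^2/12$.

For the lower bound, write $x_i,y_i$ for the input and output of link $i$. By Lemma~\ref{lem:coupler} of Appendix~1, we may generate the outputs as
\begin{equation}\label{eq:rep}
y_i=R_i\big(I_i-V_i+\tfrac12\big),\qquad I_i=\lfloor x_i/R_i+V_i\rfloor,
\end{equation}
using a fresh independent pair $(R_i,V_i)$ for each link. This does not change the joint law of the state, the seed and the messages. Let $\F$ consist of the seed and all the pairs, and let $\F_i$ be $\F$ without pair $i$. Put $H_i=H(I_i\mid\F)$ and
\[
g(r)=\tfrac12\log(2\pi e)+\log\big(\sqrt P/r+2\big).
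\]

Pair $i$ is independent of $(x_i,I_{i-1},\F_i)$. Hence $H_i$ is the average of $H(\lfloor x_i/r+v\rfloor\mid\F_i)$ over the values $(r,v)$ of that pair. This entropy has two upper bounds. It is at most $g(r)$, by the power constraint and Lemma~\ref{lem:entropy}. For $i\geq2$ it is also at most $H(I_{i-1}\mid\F_i)=H_{i-1}$, because $x_i$ is a function of $(I_{i-1},\F_i)$. Let $\Delta\geq1$ and $q=\Pr(R_i\geq\Delta)\geq e^{-\Delta^2/8}$. Using the first bound when $r\geq\Delta$ and the second otherwise gives
\begin{equation}\label{eq:rec}
H_i\leq q\,g(\Delta)+(1-q)H_{i-1}.
\end{equation}
By Jensen's inequality and $\E[1/R_1]\leq1$, we also have $H_1\leq g(1)\leq g(\Delta)+\log\Delta$. Therefore
\[
H_m\leq g(\Delta)+(1-q)^{m-1}\log\Delta .
\]
With $\Delta^2=8(1-\gamma)\log m$ the last term tends to zero. We may assume that the mean squared error tends to zero. Lemma~\ref{lem:quant} then shows that it is at least
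\[
(1-o(1))\frac{2\pi e}{12}\,e^{-2g(\Delta)}=(1-o(1))\frac{\Delta^2}{12P}.
\]
Let $\gamma\to0$ in both bounds.
\end{proof}

\subsection*{$k$ rounds}

When observations keep arriving, information lost on a link can be replaced, so Theorem~\ref{thm:one} does not apply to all $km$ links. To see how many links matter, note that $t$ observations confuse two states at unit distance with probability at least $e^{-Ct}$. An error of that size must be polynomially rare in $P$. So, for $t$ somewhat smaller than $\log P$, the message must already contain the whole estimate $t$ rounds before the end. It then has to cross $tm$ links, which suggests replacing $m$ by $m\log P$ in Theorem~\ref{thm:one}. The next theorem makes this precise.

\begin{thm}\label{thm:lower}
The optimal covariance satisfies $\Sigma\geq(1-o(1))\Lambda$.
\end{thm}

\begin{remark}
The second term of $\Lambda$ depends neither on the number of observations nor on their variance.
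\end{remark}

\begin{proof}
Let $\mu_j=\E[\theta\mid s_1,\dots,s_j]$ be the estimate of a Kalman filter that sees all the observations. Its covariance is $\lambda_e/(\lambda_e+j)$. Since $\hat\theta$ is a function of the observations and of independent randomness,
\begin{equation}\label{eq:orth}
\|\hat\theta-\theta\|^2=\frac{\lambda_e}{\lambda_e+k}+\|\hat\theta-\mu_k\|^2 .
\end{equation}
If $k\leq P^{1/5}$, the first term is already $(1-o(1))\Lambda$. So assume that $k>P^{1/5}$ and that $\|\hat\theta-\theta\|^2\leq\Lambda\leq CP^{-1/5}$. Put $t=\lfloor\ell^{-2}\log P\rfloor$.

\smallskip
\emph{Step 1: late messages locate the state.} We claim that for every round $j>k-t$ there is a function $\tilde\theta_j$ of $(y_{j-1}^{(m)},\Omega)$ with
\begin{equation}\label{eq:locate}
\E|\tilde\theta_j-\theta|\leq C(\log P)^{-5}.
\end{equation}
Starting from $(y_{j-1}^{(m)},\Omega)$, simulate the remaining rounds with fresh link noises and with artificial observations drawn from $\mathcal N(0,\lambda_e)$. Clip the resulting estimate to $[-B,B]$, where $B^2=10\ell$.

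Given $\theta$, the likelihood ratio of the artificial observations with respect to the true ones has second moment at most $e^{t\theta^2/\lambda_e}$. By the Cauchy--Schwarz inequality, the event $|\theta|\leq B$ contributes at most
\[
e^{tB^2/(2\lambda_e)}\|\hat\theta-\theta\|\leq P^{-1/10+o(1)}
\]
to the mean absolute error. Its complement contributes at most $2\E[|\theta|;|\theta|>B]\leq2e^{-B^2/2}=2(\log P)^{-5}$. The conditional median of $\theta$ does at least as well as this randomized estimate, which proves \eqref{eq:locate}.

\smallskip
\emph{Step 2: late observations add little entropy.} Number the last $tm$ links by $i=1,\dots,tm$ and generate them by \eqref{eq:rep}. Generate the last $t$ observations in the same way, with fresh pairs $(R'_j,V'_j)$:
\[
s_j=\sqrt{\lambda_e}\,R'_j\big(I'_j-V'_j+\tfrac12\big),\qquad
I'_j=\Big\lfloor\frac{\theta}{\sqrt{\lambda_e}\,R'_j}+V'_j\Big\rfloor .
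\]
Let $\F$ consist of the seed and the pairs of both kinds, and again put $H_i=H(I_i\mid\F)$.

Suppose that link $i\geq2$ is the first link of round $j$. Let $\tilde I_j$ be defined like $I'_j$, with $\tilde\theta_j$ in place of $\theta$. It is a function of $(I_{i-1},\F)$. The pair $(R'_j,V'_j)$ is independent of $(\theta,\tilde\theta_j)$, so Lemma~\ref{lem:coupler} and \eqref{eq:locate} give $\E|I'_j-\tilde I_j|\leq C(\log P)^{-5}$. By Lemma~\ref{lem:entropy},
\[
H(I'_j\mid I_{i-1},\F)\leq H(I'_j-\tilde I_j)\leq C(\log P)^{-5/2}.
\]
Now $x_i$ is a function of $(I_{i-1},I'_j,\F_i)$, which is independent of pair $i$. So \eqref{eq:rec} holds for this link with an additional term $C(\log P)^{-5/2}$. For the other links it holds unchanged. Taking $\Delta^2=8(1-\gamma)\log(tm)$ with $\gamma\in(0,1)$, we obtain
\[
H_{tm}\leq g(\Delta)+(1-q)^{tm-1}\log\Delta+Ct(\log P)^{-5/2}=g(\Delta)+o(1).
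\]

\smallskip
\emph{Step 3: conclusion.} The variable $\mu_{k-t}$ is Gaussian with variance $1-o(1)$ and is independent of $\F$. The estimate $\hat\theta$ is a function of $(I_{tm},\F)$, and $\|\hat\theta-\mu_{k-t}\|\to0$. By Lemma~\ref{lem:quant},
\[
\|\hat\theta-\mu_{k-t}\|^2\geq(1-o(1))\frac{\Delta^2}{12P}
=(1-\gamma-o(1))\frac{2\log(m\log P)}{3P}.
\]
Since $t=o(k)$, we have $\|\mu_k-\mu_{k-t}\|^2=o(1/k)$. The triangle inequality and \eqref{eq:orth} now give $\|\hat\theta-\theta\|^2\geq(1-\gamma-o(1))\Lambda$. Let $\gamma\to0$.
\end{proof}

\section{Attaining the optimal convergence rate}

The gap between \eqref{eq:kalman} and \eqref{eq:law} has a simple explanation. Accuracy $\delta$ takes about $\delta^{-2}$ observations, each of which moves the average by about $\delta^2$. A filter that carries the average must therefore resolve $\delta^{-2}$ levels, although the final answer has only $\delta^{-1}$.

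Suppose instead that the agents know $\theta$ only modulo some $L$, to accuracy $\delta$. This takes $L/\delta$ levels. To learn $\theta$ modulo $2L$, they need the average of about $L^{-2}$ new observations, and they need it only modulo $2L$. This takes about $1/L$ levels. The product is $1/\delta$ at every scale $L$. We first carry out this plan for noiseless links with a finite vocabulary, and then for Gaussian links.

\subsection*{Finitely many words}

\begin{thm}\label{thm:words}
Suppose that each link carries one of $S$ words without error. There is a strategy such that
\[
\E(\hat\theta-\theta)^2\leq C\Big(\frac1k+\frac1{S^2}\Big)
\]
whenever the observations are i.i.d.\ with mean $\theta\in[0,1]$ and variance at most $1$. Here $C$ is an absolute constant. For Bernoulli observations the strategy is deterministic, and the bound is minimax optimal up to the constant.
\end{thm}

\begin{remark}
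If the same rule must be used in every round, the optimal error for Bernoulli observations is of order $1/S$ \cite{LR86}. So the rate $1/k$ needs about $k$ words with time-invariant rules, but only about $\sqrt k$ with time-varying ones.
\end{remark}

\begin{proof}
The lower bound $c/k$ is classical. An estimate with $S$ values has error at least $1/(12S^2)$ under the uniform prior.

For the upper bound, let $\delta\leq1/2$ be a power of two and put $L_j=2^j\delta$. There is a stage for each $j\geq1$ with $L_j\leq1$. At the start of stage $j$ the agents hold a residue $r\in\delta\mathbb Z$ modulo $L_j$, initially $r=0$. The stage selects one of its two lifts, $r$ or $r+L_j$, modulo $2L_j$.

To form a \emph{vote}, round each of $n=2^{12}/L_j^2$ observations to an adjacent integer, at random and without bias. Add these integers modulo $2nL_j$, divide by $n$, and vote for the nearer lift. The stage has $2^j$ groups of $j$ votes. It selects the lift named by the last unanimous group, or $r$ if there is none.

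A message consists of the residue, the partial sum, the current selection, and the status of the current group (three values). This takes at most $6\cdot2^{13}/\delta$ words. The number of rounds is at most $\sum_jj2^j2^{12}/L_j^2\leq2^{13}/\delta^2$.

Let $d_j$ be the distance from $r$ to $\theta$ modulo $L_j$ at the start of stage $j$. Call the stage \emph{good} if $d_j\leq3L_j/8$. In a good stage, Chebyshev's inequality shows that a vote names the lift farther from $\theta$ with probability at most $(2/n)/(L_j/8)^2=1/32$. Say that the stage \emph{fails} if it is good and selects that lift. This has probability at most
\[
2^j32^{-j}+\exp\big(-2^j(31/32)^j\big)\leq C2^{-4j}.
\]
If a good stage does not fail, then $d_{j+1}=d_j$ and the next stage is good. If a stage is not good, both lifts are within $5L_j/8$ of $\theta$, and again the next stage is good.

Let $j$ be the last failing stage, with $j=0$ if none fails. The distance does not change from stage $j+2$ on, so the final distance is at most $2L_j$. The final residue is known modulo $2$, and the nearest point of $[0,1]$ is within $4L_j$ of $\theta$. The mean squared error is therefore at most $C\sum_{j\geq0}L_j^22^{-4j}\leq C\delta^2$. Take the smallest $\delta$ permitted by $k$ and $S$. If none is permitted, use a constant estimate.
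\end{proof}

\subsection*{Gaussian links}

For the exact constant we need more. Nearly all the observations must go into the finest digits. The leading digits must be found in $(\log P)^{1+o(1)}$ rounds, with almost no extra power.

\begin{thm}\label{thm:upper}
We have $\Sigma=(1+o(1))\Lambda$ under any one of the following conditions:
\begin{enumerate}
\item[(a)] $k\log(2m)=o(P)$;
\item[(b)] $P=o\big(k\log(m\log P)\big)$;
\item[(c)] $\log m=o(\log\log P)$, for example if $m$ is fixed.
\end{enumerate}
In all cases $\Sigma=O(\Lambda)$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:lower} only upper bounds are needed, and it suffices to treat (a) and (b). Indeed, if (b) holds along no subsequence, then $k\log(m\log P)=O(P)$, and (c) then implies (a). For the last assertion, suppose that $\Sigma/\Lambda\to\infty$. Then (b) holds along no subsequence, so $k\log(2m)=O(P)$. Let $h=\min(k,\Sigma/\Lambda)^{1/2}$ and use only the last $\lceil k/h\rceil$ rounds. Case (a) gives $\Sigma\leq(1+o(1))h\Lambda$, a contradiction.

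Fix $\gamma\in(0,1)$ and put
\[
\Delta_0^2=16+8\log m,\qquad \Delta^2=8(1+\gamma)\log(m\log P),\qquad
\delta=\frac{(1+\gamma)\Delta}{\sqrt P},\qquad \epsilon^2=\frac1k+\delta^2 .
\]
We construct a strategy with
\begin{equation}\label{eq:goal}
\|\hat\theta-\theta\|^2\leq\frac{\lambda_e}{k}+\frac{\delta^2}{12}+o(\epsilon^2).
\end{equation}
Letting $\gamma\to0$ then proves the theorem.

By Lemma~\ref{lem:relay}, a round can be operated as a channel $x\mapsto x+\zeta$ from Agent~$1$ to the next Agent~$1$. The noise is $\zeta=U+J$, where $|U|\leq1/2$ and $J$ is an integer. We use the lattice spacing $\Delta$ unless stated otherwise. The power constraint then holds whenever $\|x\|\leq(1+o(1))/\delta$, and
\begin{equation}\label{eq:nu}
\E e^{|J|}\leq e^\nu,\qquad \nu\leq5(\log P)^{-1-\gamma}.
\end{equation}

If $k\leq P^{1/5}$, the agents accumulate $\sum_js_j/k$ and send it multiplied by $\sqrt P/(2\Delta_0)$, with spacing $\Delta_0$. The links add a variance of at most $Ck\Delta_0^2/P=o(1/k)$. So the power constraint and \eqref{eq:goal} hold. Assume from now on that $k>P^{1/5}$, so that $P^{-1/2}\leq\epsilon\leq CP^{-1/10}$.

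\smallskip
\emph{Quiet rounds and measurements.} The agents carry an integer $z$, and $\delta z$ is their current estimate. When $\delta z$ is known only modulo some number, they use a representative of least absolute value. In a \emph{quiet round with gain $\omega$}, the input is $x=\omega z$. The receiver sets $z$ to the integer nearest to $(x+\zeta)/\omega$.

A \emph{measurement with parameters $(\Pi,n,G)$} occupies $G$ blocks of $n$ rounds. The seed selects one block uniformly at random, and the other blocks are quiet. In the selected block the agents also carry a number $u\in[-\Pi/2,\Pi/2)$. It starts at zero, and each observation, divided by $n$, is added to it modulo $\Pi$. The first $n-1$ rounds of this block are \emph{loud}: they have gain $\omega=n\Pi$ and input
\[
x=\omega\Big(z+\frac{u}{2\Pi}\Big).
\]
The receiver recovers $z$ as before and sets $u=2(x+\zeta)/n$ modulo $\Pi$. This adds exactly $2\zeta/n$ to $u$, whatever the value of $z$. In the last round of the block, Agent~$1$ holds
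\[
u=\theta+\frac1n\Big(\sum e_j+2\sum\zeta_j\Big)\pmod\Pi .
\]
It uses this value and discards it, and that round is quiet. The second term is the \emph{error} of the measurement. By Bernstein's inequality for independent subexponential variables,
\begin{equation}\label{eq:bern}
\Pr(|\text{error}|>\tau)\leq2e^{-cn\tau^2},\qquad 0<\tau\leq1 .
\end{equation}

Noise can make $z$ slip. In a quiet round with gain $1$, it changes by $J$. In any round with gain $\omega\geq8$, it changes by at most
\begin{equation}\label{eq:slip}
|J|\,\one\{|J|\geq\omega/8\}.
\end{equation}
Indeed, if $|J|<\omega/8$, then $|\zeta|<\omega/4$ and the rounding is correct. Otherwise the change is at most $3/4+(|J|+1/2)/8\leq|J|$.

\smallskip
The strategy has three phases, and any unused rounds come first. We will see that Phases~2 and~3 together take $T=o(k)$ rounds.

\smallskip
\emph{Phase 1: the finest digits.} In case (a), let $n_0=k-T$ and $G_0=1$. In case (b), let $b=\lfloor\min(k\delta^2,\log P)^{1/4}\rfloor$, which tends to infinity, and let $n_0=\lceil b/\delta^2\rceil$ and $G_0=b^2$. In both cases
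\[
n_0G_0\leq k-T,\qquad \frac1{n_0}\leq\frac1k+o(\epsilon^2),\qquad \frac{n_0\Delta_0^2}{G_0P}\to0 .
\]
Let $K\to\infty$ so slowly that $K\leq\log P$ and that $K^2k\Delta_0^2/P\to0$ in case (a), or $K^2/b\to0$ in case (b). Put $L_1=\delta\lceil K\epsilon/\delta\rceil$.

The seed selects one of $G_0$ blocks of $n_0$ rounds. Before it, the agents are silent. During it they accumulate the average $u$ modulo $L_1$. There is no $z$ yet, and they send $x=\omega_0u/L_1$, where $\omega_0=\sqrt{G_0P}/\Delta_0$, with spacing $\Delta_0$. In the last round of the block, Agent~$1$ sets $z$ to the integer nearest to $u/\delta$. That round and the rest of the phase are quiet with gain $1/(2L_1)$. By Lemma~\ref{lem:relay}, every message in this phase has second moment at most
\[
G_0^{-1}\big(\tfrac12\sqrt{G_0P}+3\Delta_0\big)^2+\big(\tfrac12\sqrt P+3\Delta\big)^2\leq P .
\]

The final value of $u$ is $\theta+Z$ modulo $L_1$, where $Z$ is independent of $\theta$ and
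\[
\E Z^2\leq\frac{\lambda_e}{n_0}+\frac{Cn_0L_1^2}{\omega_0^2}\leq\frac{\lambda_e}k+o(\epsilon^2),\qquad \E Z^4\leq C\epsilon^4 .
\]
Given $Z$, the density of $(\theta+Z)/\delta$ modulo $1$ tends to $1$, uniformly in its argument and in $Z$. So the rounding error has conditional mean $o(\delta)$ and conditional mean square $\delta^2/12+o(\delta^2)$. Let $d_1$ be the distance from $\delta z$ to $\theta$ modulo $L_1$ just after the rounding. Then
\begin{equation}\label{eq:d1}
\|d_1\|^2\leq\frac{\lambda_e}k+\frac{\delta^2}{12}+o(\epsilon^2),\qquad \E d_1^4\leq C\epsilon^4 .
\end{equation}

\smallskip
\emph{Phase 2: doubling the modulus.} Put $L_j=2^{j-1}L_1$, $M_j=L_j/\epsilon$ and $a_j=(\log M_j)^2$. There is a stage for each $j\geq1$ with $L_j\leq\ell^{-2}$. Stage $j$ is one measurement with
\[
\Pi=2L_j,\qquad n=\lceil a_j/L_j^2\rceil,\qquad G=\lceil32a_j^2\rceil,
\]
whose quiet rounds have gain $1/(2L_j)$. When the result $u$ is available, $\delta z$ is replaced by the nearer to $u$ of its two lifts modulo $2L_j$.

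In quiet rounds $|x|\leq1/(2\delta)$, and in loud rounds $|x|\leq4a_j/\delta$. A given round is loud with probability at most $1/G$, so $\|x\|\leq1/\delta$. Stage $j$ takes $T_j\leq Ca_j^3/L_j^2$ rounds. Since $M_j\geq2^{j-1}K$ and $\epsilon^{-2}\leq k$,
\[
\sum_jT_j\leq C\epsilon^{-2}\sum_j\frac{(\log M_j)^6}{M_j^2}=o(k).
\]
At the end of the phase, $\delta z$ is known modulo some $L\in(\ell^{-2},2\ell^{-2}]$.

\smallskip
\emph{Phase 3: the leading digits.} From now on $z$ is an ordinary integer, clipped so that $|\delta z|\leq\log P$, and quiet rounds have gain $1$. To \emph{align} with a measurement means to replace $\delta z$ by the point of $\delta z+L\mathbb Z$ nearest to its result $u$. A \emph{short} measurement has parameters $(4\ell,\lceil\ell^6\rceil,\lceil\ell^{15}\rceil)$. The phase has three parts.
\begin{enumerate}
\item[(i)] Make one short measurement and align with it.
\item[(ii)] Make $\lceil\log P\rceil$ more short measurements. Raise an \emph{alarm} if one of them has $|u-\delta z|>L/2$, or if any observation in this part has $|s_j|>\ell$. After an alarm, the rest of this part is quiet.
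\item[(iii)] If there was an alarm, make a \emph{long} measurement, with parameters $(\log P,\lceil\ell^6\log P\rceil,1)$, and align with it. Otherwise keep these rounds quiet.
\end{enumerate}
The estimate $\hat\theta$ is the value $\delta z$ decoded after the last round. The phase takes $T_*=O(\ell^{21}\log P)=o(k)$ rounds.

All inputs described so far in this phase satisfy $|x|\leq(\log P)^4/\delta$. The alarm is passed on by adding $A=(\log P)^5/\delta$ to the input. A receiver who sees $x+\zeta>A/2$ takes the alarm to be on, and subtracts $A$ before decoding. The alarm is read correctly whenever $|\zeta|<A/4$.

\smallskip
It remains to bound the error, and to check the power in Phase~3.

\smallskip
\emph{Total slip.} For each round of stage $j$ put $\xi=|J|\,\one\{|J|\geq1/(16L_j)\}$. Count the quiet rounds of Phase~1, of which there are at most $2P\log P$, as part of stage~$1$. For each round of Phase~3 put $\xi=|J|$. Let $\Xi$ be the sum of all these variables. By \eqref{eq:slip}, $\Xi$ bounds the total slip of $z$, provided that the alarm is always read correctly.

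Given the selected blocks, the variables $\xi$ are independent. In stage $j$, \eqref{eq:nu} gives $\E e^{\xi/2}\leq1+2e^{-1/(32L_j)}$. Hence
\[
\log\E e^{\Xi/2}\leq4P(\log P)e^{-1/(32L_1)}+2\sum_jT_je^{-1/(32L_j)}+\nu T_* .
\]
The first term tends to zero because $L_1\leq P^{-1/11}$. The sum has $O(\log P)$ terms, each at most $C(\log P)^6e^{-\ell^2/64}$, so it tends to zero. The last term tends to zero by \eqref{eq:nu}; this is what dictates the choice of $\Delta$. Thus $\E e^{\Xi/2}\to1$, and therefore
\begin{equation}\label{eq:Xi}
\|\Xi\|\to0,\qquad \Pr(\Xi>y)\leq2e^{-y/2}\quad(y>0).
\end{equation}

\smallskip
\emph{Error after Phase 2.} For $j\geq2$, let $d_j$ be the distance from $\delta z$ to $\theta$ modulo $L_j$ at the end of stage $j-1$. Let $d_*$ be the last of these distances. Say that stage $j$ \emph{fails} if its measurement error exceeds $L_j/16$ in absolute value, or if $\delta\Xi>L_j/16$. By \eqref{eq:bern}, \eqref{eq:Xi} and $\delta\leq\epsilon$, this has probability $p_j\leq4e^{-ca_j}$. Say that stage $0$ fails if $d_1>5L_1/16$. By \eqref{eq:d1}, this has probability $p_0\leq CK^{-4}$. In particular $p_j\leq CM_j^{-4}$ for all $j\geq0$.

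Suppose that stage $j\geq1$ does not fail. The selected lift is within $L_j/2$ of $u$, so
\[
d_{j+1}\leq\Big(\frac12+\frac1{16}+\frac1{16}\Big)L_j=\frac5{16}L_{j+1}.
\]
If moreover $d_j\leq5L_j/16$, then the lift nearer to $\theta$ is within $7L_j/16$ of $u$ and is selected. In that case $d_{j+1}$ exceeds $d_j$ by at most $\delta$ times the slip during the stage. Considering the last failing stage, if there is one, we obtain
\[
d_*\leq d_1+\delta\Xi+\sum_{j\geq0}2L_j\one\{\text{stage $j$ fails}\}.
\]
The sum has norm at most $C\sum_jL_jM_j^{-2}\leq C\epsilon/K$. With \eqref{eq:Xi} this gives
\begin{equation}\label{eq:dstar}
\|d_*+\delta\Xi\|\leq\|d_1\|+o(\epsilon).
\end{equation}

\smallskip
\emph{Error after Phase 3.} Call a measurement of Phase~3 \emph{accurate} if its error is at most $L/16$ in absolute value. The error is defined by the noises in the scheduled rounds, whether or not the measurement is carried out, and different measurements have independent errors. Let $\mathcal G$ be the event that all of the following hold:
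\begin{itemize}
\item the last stage of Phase~2 does not fail;
\item $|\zeta|<A/4$ throughout Phase~3, and $|\theta|\leq\frac14\log P$;
\item the long measurement and at least one measurement of part (ii) are accurate;
\item either $|\theta|\leq\ell$, or some observation in part (ii) has $|s_j|>\ell$.
\end{itemize}
Each condition fails with probability smaller than any power of $1/P$. For the first, $M_j\geq P^{1/11}$ in the last stage. The second follows from \eqref{eq:nu} and the Gaussian tail of $\theta$. For the third, \eqref{eq:bern} shows that a short measurement is inaccurate with probability at most $2e^{-c\ell^2}$, and the long one with probability at most $2e^{-c\ell^2\log P}$. For the fourth, if $|\theta|>\ell$, then each of at least $\ell^6\log P$ observations has $|s_j|>\ell$ with probability at least $1/2$.

On $\mathcal G$, throughout Phase~3 we can write
\[
\delta z=\theta+\eta+NL,\qquad |\eta|\leq d_*+\delta\Xi\leq3L/8,
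\]
where the integer $N$ changes only at an alignment. The clipping is never active.

If there is an alarm, the long measurement gives $|u-\theta|\leq L/16$, so the last alignment sets $N=0$. If there is no alarm, then $|\theta|\leq\ell$, and some measurement of part (ii) has both $|u-\theta|\leq L/16$ and $|u-\delta z|\leq L/2$. Then $|N|\leq15/16$, so again $N=0$. Hence $|\hat\theta-\theta|\leq d_*+\delta\Xi$ on $\mathcal G$. Since $|\hat\theta|\leq\log P$, the complement of $\mathcal G$ contributes $o(1/P)$ to the mean squared error. Now \eqref{eq:d1} and \eqref{eq:dstar} give \eqref{eq:goal}.

\smallskip
\emph{Power in Phase 3.} Let $\mathcal G'$ be the part of $\mathcal G$ on which all short measurements are accurate and all observations in part (ii) have $|s_j|\leq\ell$. Its complement has probability at most $CT_*e^{-c\ell^2}$, which is smaller than any power of $1/\log P$. Since $|x|\leq2A$ always, this complement contributes $o(\delta^{-2})$ to $\E x^2$.

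On $\mathcal G'$ we have $|\theta|\leq\ell$, the first alignment sets $N=0$, and no alarm is raised. So $|\delta z|\leq|\theta|+2L$ throughout the phase. A given round of a short measurement is scheduled to be loud with probability at most $\ell^{-15}$, independently of $\theta$, and its gain is then $O(\ell^7)$. Therefore
\[
\E x^2\leq\delta^{-2}\,\E(|\theta|+3L)^2\,\big(1+O(1/\ell)\big)+o(\delta^{-2})=(1+o(1))\delta^{-2}.
\]
So the power constraint holds, and the proof is complete.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, word of mouth can match the covariance $(1+o(1))\lambda_e/k$ of a centralized Kalman filter if and only if $k=o\big(P/\log(m\log P)\big)$. By \eqref{eq:kalman}, interacting Kalman filters can do so only while $k=O(\sqrt{P/m})$.
\end{remark}

\begin{remark}
In \cite{KR24} all $m$ agents receive the prior. Suppose accordingly that every agent in round $j$ may use $y_{j-1}^{(m)}$. Theorem~\ref{thm:upper} still gives an upper bound. A round can also be simulated by a single agent whose seed contains the noises of the first $m-1$ links, so Theorem~\ref{thm:lower} with $m=1$ gives a lower bound. For fixed $m$ the two bounds agree, and the optimal covariance is again $(1+o(1))\Lambda$.
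\end{remark}

\begin{remark}
These results describe cooperating agents who know the horizon $k$ and care about the final estimate. Early agents know the state only modulo a small number, so the strategy does not model myopic behavior. We have also not determined the exact constant when $k\log m$ is of order $P$ and $\log m$ is at least of order $\log\log P$.
\end{remark}

\section*{Appendix 1: Gaussian noise and quantization}

The first lemma is the Gaussian case of Wilson's layered multishift coupler \cite{Wil00}.

\begin{lem}\label{lem:coupler}
Let $R/2$ be the length of a standard Gaussian vector in $\mathbb R^3$, and let $V$ be independent of $R$ and uniform on $[0,1)$. For every real $x$,
\[
R\big(\lfloor x/R+V\rfloor-V+\tfrac12\big)-x\sim\mathcal N(0,1).
\]
Moreover, $\Pr(R\geq\Delta)\geq e^{-\Delta^2/8}$ for $\Delta\geq0$, $\E[1/R]\leq1$, and $\E|\lfloor a+V\rfloor-\lfloor b+V\rfloor|=|a-b|$ for real $a,b$.
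\end{lem}

\begin{proof}
Given $R$, the fractional part of $x/R+V$ is uniform, so the displayed variable is uniform on $[-R/2,R/2]$. By Archimedes' theorem on the sphere, this is also the law of one coordinate of the Gaussian vector given its length. This proves the first claim.

The length of the first two coordinates exceeds $\Delta/2$ with probability $e^{-\Delta^2/8}$, and direct integration gives $\E[1/R]=1/\sqrt{2\pi}$. Finally, $\lfloor a+V\rfloor$ is nondecreasing in $a$ and has mean $a$.
\end{proof}

\begin{lem}\label{lem:entropy}
Every integer-valued random variable $Z$ satisfies
\[
H(Z)\leq3\sqrt{\E|Z|}\qquad\text{and}\qquad H(Z)\leq\tfrac12\log(2\pi e)+\log(\|Z\|+1).
\]
\end{lem}

\begin{proof}
Let $a=\E|Z|$. The geometric law maximizes entropy for a given mean, so $H(|Z|)\leq\log(1+a)+a\log(1+1/a)\leq2\sqrt a$. The sign adds at most $\Pr(Z\neq0)\leq\sqrt a$.

For the second bound, add to $Z$ an independent uniform variable on $[-1/2,1/2]$. The sum has differential entropy $H(Z)$ and second moment $\|Z\|^2+1/12$. The Gaussian law maximizes differential entropy for a given second moment.
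\end{proof}

The next lemma is a version of the Gish--Pierce bound \cite{GP68} that allows randomized quantizers.

\begin{lem}\label{lem:quant}
Let $X\sim\mathcal N(0,\sigma^2)$, with $1/2\leq\sigma^2\leq1$, be independent of $\F$. Let $I$ be any integer-valued random variable, and let $\hat X$ be a function of $(I,\F)$. If $D=\E(X-\hat X)^2\leq1$, then
\[
D\geq\frac{2\pi e\sigma^2}{12}\exp\big(-2H(I\mid\F)-10D^{1/8}\big).
\]
\end{lem}

\begin{proof}
Given $\F$, the variable $X$ is continuous and $\hat X$ is discrete, so $D>0$. Put $\beta=D^{1/4}$ and $B=\lfloor X/\beta+V\rfloor$, where $V$ is uniform on $[0,1)$ and independent of everything else. By Lemma~\ref{lem:coupler}, $B$ differs from $\lfloor\hat X/\beta+V\rfloor$ by at most $\sqrt D/\beta$ in mean absolute value. Lemma~\ref{lem:entropy} then gives
\begin{equation}\label{eq:HIB}
H(I,B\mid\F,V)\leq H(I\mid\F)+3D^{1/8}.
\end{equation}
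Let $\varphi$ be the density of $X$, and let $\varphi_B$ be its supremum on the interval of length $\beta$ specified by $(B,V)$. Then $\log\varphi_B\leq\log\varphi(X)+\beta|X|/\sigma^2$, so
\begin{equation}\label{eq:phiB}
\E\log\varphi_B\leq-\tfrac12\log(2\pi e\sigma^2)+2\beta .
\end{equation}

Condition on $(\F,V)$, and consider a value of $(I,B)$ with conditional probability $p$. On this event $\hat X$ is constant, and $X$ has a sub-probability density of mass $p$ that is bounded by $\varphi_B$. The second moment of such a density about a point is smallest when it fills an interval centered at that point. It is therefore at least $p^3/(12\varphi_B^2)$. Summing over the values of $(I,B)$ and using Jensen's inequality,
\[
D\geq\frac1{12}\E\Big[\frac{p^2}{\varphi_B^2}\Big]
\geq\frac1{12}\exp\big(-2H(I,B\mid\F,V)-2\E\log\varphi_B\big).
\]
Substituting \eqref{eq:HIB} and \eqref{eq:phiB} proves the lemma.
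\end{proof}

\section*{Appendix 2: Relaying on a lattice}

\begin{lem}\label{lem:relay}
Let $\Delta^2\geq16+8\log m$ and $\nu=5me^{-\Delta^2/8}$, so that $\nu<1$. A round of $m$ links can convey a real number $x$ held by Agent~$1$ so that the listener on the last link obtains $x+U+J$. Here $U$ is uniform on $[-1/2,1/2]$, and $J$ is a symmetric integer-valued variable with $\E e^{|J|}\leq e^\nu$. The variables $U$ and $J$ are independent of each other, and of $x$, the state, the observations and all earlier rounds. Every message in the round has norm at most $\Delta(\|x\|+3)$. If $x$ is an integer, rounding the output gives $x+J$.
\end{lem}

\begin{proof}
Take from the seed a fresh variable $V$, uniform on $[0,1)$. Agent~$1$ sends $\Delta\lfloor x+V\rfloor$. Each later agent, and the final listener, rounds what it hears to $\Delta\mathbb Z$. Link $i$ thus adds $\Delta J_i$, where $J_i$ is the integer nearest to its noise divided by $\Delta$. Let $J=J_1+\dots+J_m$. The listener divides by $\Delta$ and adds $1/2-V$. The result is $x+U+J$, where $U$ is $1/2$ minus the fractional part of $x+V$. This variable is uniform whatever the value of $x$, which gives the independence claims.

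For $r\geq1$ we have $\Pr(|J_i|\geq r)\leq e^{-\Delta^2(2r-1)^2/8}\leq e^{-r\Delta^2/8}$. Hence
\[
\E e^{|J_i|}\leq1+\sum_{r\geq1}e^{r(1-\Delta^2/8)}\leq1+5e^{-\Delta^2/8},
\]
and so $\E e^{|J|}\leq e^\nu$. In particular $\E J^2\leq2(e^\nu-1)\leq4$, and the partial sums of the $J_i$ have no larger variance. Together with $|\lfloor x+V\rfloor-x|\leq1$, this gives the bound on the messages.
\end{proof}

\end{document}
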